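# Fractal Motifs of Cycle Reservoirs at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear reservoir compares time series by matching them against a fixed set of motifs, the eigenvectors of its temporal kernel. For the simple cycle reservoir, Tiňo observed numerically that the Fourier content of the motifs changes abruptly just below spectral radius one. We determine the limiting law of this transition. For a cycle of $N$ units with spectral radius $e^{-c/N}$ and random input weights, including random signs, we prove that: **(1)** the normalized squared motif weights have a continuous limiting density $\rho$ that depends only on $c$; **(2)** a typical motif of normalized squared weight $\lambda$ occupies $N^{d+o(1)}$ of the $N$ frequencies, where $d=1-(1-2c\lambda\rho(\lambda))^2$; **(3)** the mean of $d$ lies strictly between $0$ and $1$, is asymptotic to $c$ as $c\to0$, and tends to $1$ as $c\to\infty$. We also prove a lower bound on the spectral entropy of the motifs that holds for every fixed input coupling.

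## 1. Introduction

Reservoir computing fixes a driven dynamical system and trains only a static readout of its state [7]. In the simple cycle reservoir of Rodan and Tiňo [14], the units form a ring with a single weight $\nu$, and the input weights differ only in sign. Such rings compete with random networks in practice, and with polynomial readouts they form a universal family [10]. Universality, however, does not describe the representation that a particular ring builds.

Tiňo [15] proposed reading this representation from the kernel that the reservoir induces on time series. He called its eigenvectors *motifs* and measured their richness by the spread of their Fourier coefficients. In his experiments the richness of a cycle rises with $\nu$ and then collapses just below $\nu=1$, which he described as a phase transition. Fong, Li and Tiňo [6] explained the endpoint: at $\nu=1$ the Fourier basis vectors are motifs. The scale of the transition and the nature of the motifs inside it remained open.

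We show that the transition takes place when $1-\nu$ is of order $1/N$, and that the motifs there are fractal in frequency. If $\nu=e^{-c/N}$, a typical motif of normalized squared weight $\lambda$ has its power spread over $N^{d(\lambda)+o(1)}$ frequencies, where

$$d(\lambda)=1-(1-p(\lambda))^2,\qquad p(\lambda)=2c\lambda\rho(\lambda)\in[0,1].\tag{1}$$

Here $\rho$ is the limiting density of the normalized squared weights. The precise statement is Theorem 6.2.

Formula (1) has a counterpart in physics. In the Fourier basis the reservoir couples frequencies at distance $r$ with strength of order $1/r$. This is the critical decay for Anderson localization, and Levitov [9] and Mirlin and Evers [12] analyzed it by renormalization. For rigorous work on localization lengths of power-law band matrices, see [5].

Our matrix has the Cauchy form of a Ruijsenaars–Schneider Lax matrix. For related Lax matrices, Bogomolny, Giraud and Schmit [3] found hard-rod level statistics, whose compressibility at filling fraction $p$ is $(1-p)^2$. Bogomolny and Giraud [2] conjectured from perturbation theory and numerics that compressibility and information dimension sum to one. The form of (1) is what these two works predict. Our proof does not use level statistics, and it covers discrete input weights, whose Fourier coefficients are neither independent nor continuously distributed.

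The proof writes an eigenvector entry as a ratio of two determinants that have no zeros on suitable products of half-planes. It borrows spectral averaging [16, 1], Lloyd's averaging over Cauchy variables [11], and a differencing argument for random trigonometric polynomials [8, 4].

Section 2 fixes notation and Section 3 passes to the frequency domain. Sections 4 and 5 treat the eigenvalues and eigenvectors on a band of frequencies. Section 6 proves the main theorem, Section 7 treats arbitrary input couplings, and Section 8 concludes.

## 2. Preliminary concepts

The reservoir evolves by

$$\mathbf x(t)=W\mathbf x(t-1)+w\,u(t),\qquad W=\nu P,\qquad \nu=e^{-c/N},$$

where $P$ is the $N\times N$ cyclic shift, $w\in\mathbb R^N$, and $c>0$ is fixed. The temporal kernel has the metric tensor

$$Q_{jl}=\langle W^{j}w,W^{l}w\rangle,\qquad 0\le j,l<N.$$

Past horizons that are larger multiples of $N$ only append scaled copies to each motif [15].

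Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\frac{1-\nu^2}{1-\nu^{2N}}Q$, with orthonormal eigenvectors $\mathbf m_i$. The motifs are the $\mathbf m_i$ with $\lambda_i>0$. The $\lambda_i$ are their squared weights, normalized to have average $\|w\|^2/N$. With $\omega=e^{2\pi\mathrm i/N}$, the power spectrum and spectral entropy of $\mathbf m_i$ are

$$S_i(k)=\frac1N\Big|\sum_{t=0}^{N-1}\mathbf m_i(t)\omega^{-kt}\Big|^2,\qquad H(S_i)=-\sum_kS_i(k)\log S_i(k).$$

A sinusoid has entropy at most $\log2$. A motif that picks out one delayed input has entropy $\log N$.

A *random input coupling* has i.i.d. symmetric entries of variance one that are either bounded or Gaussian. Up to scale, which does not affect the motifs, this covers the random signs, uniform weights and Gaussian weights of [15].

We write $\ell(n)=\log(n+2)$, and $\|\cdot\|_1$ for the trace norm. Constants $C$ may depend on $c$ and other fixed parameters. Their dependence on a spectral parameter $\lambda$ is uniform on compact subsets of $(0,\infty)$. The symbols $O_P$ and $o_P$ denote bounds in probability.

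## 3. Motifs in the frequency domain

Put $\hat w_k=N^{-1/2}\sum_tw_t\omega^{kt}$, $a_k=|\hat w_k|^2$ and $A=\operatorname{diag}(a_k)$. In a Fourier basis with suitable phases, $W=\operatorname{diag}(\nu\omega^k)$ and $w=(\sqrt{a_k})_k$. The normalized state covariance is then

$$G^N=(1-\nu^2)\sum_{t\ge0}W^tww^*W^{*t}=A^{1/2}T^NA^{1/2},\qquad T^N_{kl}=\frac{1-\nu^2}{1-\nu^2\omega^{k-l}}.$$

For a unit eigenvector $\psi_i$ of a matrix of this kind, we write $\mu_i(k)=|\psi_i(k)|^2$.

**Lemma 3.1.** *The eigenvalues of $G^N$ are the $\lambda_i$, and $\lambda_{i+1}\le\nu^2\lambda_i$. If $\lambda_i>0$, then $S_i=\mu_i*\varphi$, where $\varphi$ is the probability distribution on $\mathbb Z_N$ proportional to $|1-\nu\omega^k|^{-2}$.*

**Proof:** Since $W^N=\nu^N\mathrm{Id}$, the first $N$ terms of the series sum to $(1-\nu^{2N})G^N$. This identifies the eigenvalues. The matrix $G^N-WG^NW^*$ has rank one, so interlacing gives $\lambda_{i+1}\le\nu^2\lambda_i$. In particular, positive eigenvalues are simple.

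The sequence $y(t)=\psi_i^*W^tw$ is proportional to $\mathbf m_i(t)$ for $t<N$, and $y(t+N)=\nu^Ny(t)$. Its autocorrelation at lag $j\ge0$ is proportional to

$$\psi_i^*W^jG^N\psi_i=\lambda_i\sum_k\mu_i(k)\nu^j\omega^{kj}.$$

Hence $|\sum_{t\ge0}y(t)e^{-\mathrm it\theta}|^2$ is proportional to $\sum_k\mu_i(k)|1-\nu\omega^ke^{-\mathrm i\theta}|^{-2}$. Evaluate this at the $N$ Fourier frequencies. □

Since $\varphi(k)\le C/(1+k^2)$ for $|k|\le N/2$, the convolution only blurs neighbouring frequencies. It will be enough to study $\mu_i$.

## 4. Limiting law of the motif weights

On a band of $o(N)$ frequencies, $T^N$ is close to the matrix

$$T_{lm}=\frac{\mathrm i\gamma}{x_l-x_m+\mathrm i\gamma}=\gamma\int_0^\infty e^{-\gamma t}e^{\mathrm i(x_l-x_m)t}\,dt,\qquad\gamma=\frac c\pi,$$

with $x_l=l$. We will later move the positions $x_l$. For any real positions, $T$ is positive semidefinite, and with $X=\operatorname{diag}(x_l)$,

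$$XT-TX+\mathrm i\gamma T=\mathrm i\gamma\,\mathbf 1\mathbf 1^*.\tag{2}$$

For $x_l=l$, folding the integral onto $[0,2\pi]$ gives $t_-\le T\le t_+$, where $t_+=2c/(1-e^{-2c})$ and $t_-=e^{-2c}t_+$. Let $G=A^{1/2}TA^{1/2}$, and write $G_I$ for its restriction to an index set $I$. Then

$$t_-A\le G\le t_+A.\tag{3}$$

In this section and the next we take

$$a_l=|g_l+\xi_l|^2,\qquad|\xi_l|\le\varepsilon\le1,$$

where the $g_l$ are independent standard complex Gaussians and the $\xi_l$ are deterministic. The density $f_l$ of $\log a_l$ is bounded by an absolute constant. By Pinsker's inequality for Gaussians, multiplying $n$ of the $a_l$ by $e^t$ changes their joint law by at most $C|t|\sqrt n$ in total variation.

Fix $k\in I$ and put $y=(\sqrt{a_l}\,T_{lk})_{l\ne k}$. A number $\lambda>0$ outside the spectrum of $G_{I\setminus k}$ is an eigenvalue of $G_I$ exactly when $a_k$ equals

$$a_k^*(\lambda)=\frac{\lambda}{1-y^*(G_{I\setminus k}-\lambda)^{-1}y}.$$

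Also $\partial\log\lambda_i/\partial\log a_k=\mu_i(k)$. For $F\ge0$ not depending on $a_k$, a change of variables gives the spectral averaging formula

$$\mathbb E\sum_i\mu_i(k)F(\lambda_i)=\int_0^\infty\mathbb E\big[f_k(\log a_k^*(\lambda))F(\lambda)\big]\frac{d\lambda}\lambda,\tag{4}$$

where the integrand is zero if $a_k^*\le0$.

**Lemma 4.1.** *If $I$ is an interval of at most $n$ integers, the eigenvalues of $G_I$ satisfy $\lambda_{i+1}\le(1-\frac1{Cn})\lambda_i$. Consequently, for $\zeta=\lambda+\mathrm i\eta$ with $\lambda>0$ and $\eta\ge1/n$,*

$$\operatorname{Im}\operatorname{tr}(G_I-\zeta)^{-1}\le Cn,\qquad|\operatorname{tr}(G_I-\zeta)^{-1}|\le Cn\,\ell(n).$$

**Proof:** Translate $I$ into $[0,n]$. Put $z_l=l+\mathrm i\gamma/2$, $b_l=(z_l-\mathrm in)/(z_l+\mathrm in)$ and $b=\operatorname{diag}(b_l)$. Then $T_{lm}=\mathrm i\gamma/(z_l-\bar z_m)$ and

$$1-b_l\bar b_m=\frac{-2\mathrm in(z_l-\bar z_m)}{(z_l+\mathrm in)(\bar z_m-\mathrm in)}.$$

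Thus $G_I-bG_Ib^*$ has rank one and $\|b\|^2\le1-\frac1{Cn}$. Interlacing gives the first claim. Eigenvalues above $\lambda/2$ are therefore at least $1/(Cn)$ apart, and the remaining ones contribute at most $Cn$ to the trace. Summing gives both bounds. □

The next lemma compares an interval of frequencies inside a larger system with the same interval in isolation.

**Lemma 4.2.** *Let $I$ be an interval of at most $n$ integers inside a finite set of integers. Assume $x_l-x_m=l-m$ on $I$, and $|x_l-x_m|\ge|l-m|$ everywhere. Let $\eta=|\operatorname{Im}\zeta|\ge1/n$. Let $Z$ be an invertible matrix whose rows indexed by $I$ differ from those of $G-\zeta$ by rank at most one. Suppose that, for every $f$ supported in $I$, the vector $u=Z^{-1}f$ satisfies*

$$\|u|_I\|\le\frac{C\|f\|}\eta,\qquad\sum_m\frac{|u_m|^2}{1+\operatorname{dist}(m,I)}\le Cn^3\|f\|^2.\tag{5}$$

*Then*

$$\Big|\sum_{l\in I}(Z^{-1})_{ll}-\operatorname{tr}(G_I-\zeta)^{-1}\Big|\le\frac{C\ell(n)^2}\eta+Y_I,$$

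*where $Y_I$ depends only on $I$, $n$ and the $a_l$, and $\mathbb EY_I^2\le Cn^{-2}$. The hypotheses hold for $Z=G-\zeta$.*

**Proof:** Split $I$ into $O(\ell(n))$ intervals, each of diameter at most half its distance to $\mathbb Z\setminus I$. On a piece containing $l_0$, and for $m\notin I$, expand

$$\frac1{x_l-x_m+\mathrm i\gamma}=\sum_{j\ge0}\frac{(x_{l_0}-x_l)^j}{(x_{l_0}-x_m+\mathrm i\gamma)^{j+1}}.$$

Each term has rank one, and the ratio is at most $1/2$. Keep $C\ell(n)$ terms. The rows of $Z$ indexed by $I$ are then the sum of $(G_I-\zeta,\,0)$, a matrix of rank $r\le C\ell(n)^2$, and an error with entries at most $n^{-10}\sqrt{a_la_m}\,(1+\operatorname{dist}(m,I))^{-2}$.

By the resolvent identity and (5), the difference $(Z^{-1})_I-(G_I-\zeta)^{-1}$ is a matrix of rank at most $r$ plus a matrix of norm at most

$$y=Cn^{-7}\Big(\sum_{l\in I}\sum_m a_la_m(1+\operatorname{dist}(m,I))^{-3}\Big)^{1/2}.$$

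The whole difference has norm at most $C/\eta$. Its trace is therefore at most $Cr/\eta+2ny$ in modulus. □

**Theorem 4.3.** *There is a continuous probability density $\rho=\rho_c$ on $(0,\infty)$ whose Stieltjes transform $M(\zeta)=\int\rho(x)(x-\zeta)^{-1}dx$ extends continuously from the upper half-plane to $(0,\infty)$, and which has the following properties. Let $I$ be an interval of length $n\to\infty$, and let $\varepsilon\to0$. Then the empirical eigenvalue distribution of $G_I$ converges in probability to $\rho$. Moreover, for each $\lambda>0$,*

$$M_I(\lambda+\mathrm i\eta):=\frac1n\mathbb E\operatorname{tr}(G_I-\lambda-\mathrm i\eta)^{-1}\longrightarrow M(\lambda),$$

*uniformly for $1/n\le\eta\le n^{-0.6}$.*

**Proof:** Throughout, $\eta\le1$. Split $I$ into intervals of lengths between $n'$ and $3n'$, where $\eta\ge1/n'$. By Lemma 4.2, the normalized trace differs from its weighted average over the pieces by at most

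$$\frac{C\ell(n')^2}{n'\eta}\tag{6}$$

in $L^2$.

Multiplying all $a_l$ by $e^t$ changes $M_I(\zeta)$ into $e^{-t}M_I(e^{-t}\zeta)$. The total variation bound and Lemma 4.1 therefore give

$$|M_I'(\lambda+\mathrm i\eta)|\le C\sqrt n\,\ell(n),\qquad\eta\ge1/n.\tag{7}$$

First let $\xi=0$. Comparing lengths $n$ and $n'$ through length $nn'$, (6) shows that $M_I$ has a limit $M$, and that $|M_I-M|\le C\ell(n)^2/(n\eta)$. By (3), $M$ is the Stieltjes transform of a probability measure on $(0,\infty)$. Taking $n=\lceil\eta^{-1.4}\rceil$ and using (7), we get

$$|M(\lambda+\mathrm i\eta)-M(\lambda+\mathrm i\eta')|\le C\eta^{1/4},\qquad\eta\le\eta'\le2\eta.$$

So $M(\lambda+\mathrm i\eta)$ converges locally uniformly as $\eta\to0$, and $\rho=\operatorname{Im}M/\pi$ is continuous.

For general $\xi$, let $e(n)$ be the supremum of $|M_I(\lambda+\mathrm i\eta)-M(\lambda)|$ over $|I|=n$, $1/n\le\eta\le n^{-0.6}$ and $|\xi_l|\le\varepsilon$. The preceding estimates and continuity in $\xi$ give $\limsup_{\varepsilon\to0}e(n)\le Cn^{-0.09}$ for each fixed $n$. Raising $\eta$ to $n^{-0.6}$ by (7) and then applying (6) gives, for large $n$,

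$$e(n)\le\max_{n^{0.7}\le n'\le3n^{0.7}}e(n')+Cn^{-0.09}.$$

Iterate until the lengths lie in $[n_0,n_0^2]$, where $n_0$ is large and fixed. For small enough $\varepsilon$ this gives $e(n)\le Cn_0^{-0.09}$ for all $n\ge n_0$, which proves the last claim.

Finally, fix $\zeta$ and cut $I$ into independent intervals of large bounded length. Then (6) and the law of large numbers give convergence in probability. □

## 5. Eigenvectors on a band of frequencies

Define $p$ and $d$ by (1), and put $\kappa=1+\lambda M(\lambda)$. Then

$$p(\lambda)=2\gamma\operatorname{Im}\kappa.$$

**Theorem 5.1.** *Let $I$ be an interval of length $n\to\infty$, and let $\varepsilon\to0$. Choose an eigenvector index $i$ of $G_I$ uniformly, and then choose $K$ with law $\mu_i$. Then*

$$-\log\mu_i(K)=\big(d(\lambda_i)+o_P(1)\big)\log n.$$

**Proof:** *Step 1: a ratio of determinants.* The index $K$ is uniform on $I$. We may therefore restrict to values $k$ with at least $n/\ell(n)$ indices on each side. Relabel so that $k=0$.

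If $G_I\psi=\lambda\psi$ and $\|\psi\|=1$, then $y=A^{1/2}\psi$ satisfies $Ty=\lambda A^{-1}y$. Hence $y^*XTy$ is real, and (2) gives

$$|\mathbf 1^*y|^2=y^*Ty=\lambda.$$

From now on, restrict all matrices to $I\setminus\{0\}$ and put $\tau=(T_{l0})_{l\ne0}$. Solving the equations with $l\ne0$ gives $\mathbf 1^*y/y_0=R(\lambda A^{-1})$, where

$$R(V)=1-\mathbf 1^*(T-V)^{-1}\tau=\frac{\det(T-\tau\mathbf 1^*-V)}{\det(T-V)}.$$

Consequently

$$|\psi(0)|^2=\frac{\lambda}{a_0\,|R(\lambda A^{-1})|^2}.$$

By (4), the denominator of $R$ is almost surely nonzero for the sampled pair $(i,K)$. By (3), $\log\lambda_i$ and $\log a_K$ are bounded in probability. Since $R$ does not depend on $a_0$ and $f_0$ is bounded, (4) reduces the theorem to the following claim. For each fixed $\lambda>0$, uniformly in $k$,

$$\log|R(\lambda A^{-1})|=\big(p-\tfrac12p^2+o_P(1)\big)\log n.\tag{8}$$

*Step 2: a harmonic extension.* On each side of $0$, divide the indices into blocks $2^j\le|l|<2^{j+1}$, merging the last incomplete block with its neighbour. A block $b$ has $n_b$ indices, and $|l|\asymp n_b$ for $l\in b$.

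Give each block a parameter $\Lambda_b$ in the closed upper half-plane. For $l\in b$ put $\Lambda_l=\Lambda_b$. Put $\Lambda_l'=\Lambda_l$ for $l>0$ and $\Lambda'_l=\bar\Lambda_l$ for $l<0$. Define

$$Z=G-\operatorname{diag}(\Lambda_l),\qquad Z'=A^{1/2}(T-\tau\mathbf 1^*)A^{1/2}-\operatorname{diag}(\Lambda_l'),$$

$$\Phi(\Lambda)=\log|\det Z'|-\log|\det Z|.$$

For real $\Lambda$ we have $\Phi(\Lambda)=\log|R(\Lambda A^{-1})|$.

Let $(\mathcal Z,J)$ denote either $(Z,\mathrm{Id})$ or $(Z',X)$. For every vector $u$,

$$-\operatorname{Im}u^*J\mathcal Zu\ge\sum_l|J_l|\,\operatorname{Im}\Lambda_l\,|u_l|^2.\tag{9}$$

This is immediate for $Z$. For $Z'$, extend $y=A^{1/2}u$ to $I$ by choosing $y_0$ so that its entries sum to zero. Since $x_0=0$, the first term of $Z'$ contributes $y^*XTy$, computed on all of $I$. By (2) its imaginary part is $-\frac\gamma2y^*Ty\le0$. This proves (9) for any positions with $x_0=0$ and $\operatorname{sgn}x_l=\operatorname{sgn}l$.

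We need three estimates on the inverse. Since $|J_l|$ varies by a bounded factor on each block, (9) gives

$$\|(\mathcal Z^{-1})_b\|\le C/\operatorname{Im}\Lambda_b.\tag{10}$$

Applying (9) to the $l$-th columns of $(J\mathcal Z)^{-1}$ and its adjoint, and using Cauchy–Schwarz, gives

$$\sum_m\operatorname{Im}\Lambda_m\,\big|\mathcal Z^{-1}_{lm}\mathcal Z^{-1}_{ml}\big|\le|\mathcal Z^{-1}_{ll}|.\tag{11}$$

Finally, by the Schur complement formula, $1/\mathcal Z^{-1}_{ll}$ equals $a_l\sigma-\Lambda_l$ or $a_l\sigma-\Lambda'_l$, with $\sigma$ independent of $a_l$. Since $\log a_l$ has bounded density,

$$\mathbb P\big(|\mathcal Z^{-1}_{ll}|>t\big)\le\frac C{t|\Lambda_l|}.\tag{12}$$

By (9), a null vector of $\mathcal Z$ vanishes on every block with nonreal parameter. As a polynomial in one $\Lambda_b$ or its conjugate, each determinant therefore either has no zero with $\operatorname{Im}\Lambda_b>0$ or vanishes identically. The latter happens only for a null set of the other real parameters. The logarithmic modulus of a nonzero polynomial with no zeros in a half-plane is the Poisson integral of its boundary values.

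Set

$$\eta_b=\frac{\ell(n_b)^8}{n_b},\qquad\Lambda_b^\circ=\lambda+\mathrm i\eta_b.$$

Let the $\Lambda_b$ be independent real Cauchy variables with centre $\lambda$ and scale $\eta_b$, independent of $A$. Applying the Poisson formula to one block at a time yields

$$\mathbb E[\Phi(\Lambda)\mid A]=\Phi(\Lambda^\circ).\tag{13}$$

*Step 3: the variance.* Fix real values for all parameters but one, $\Lambda_b=\zeta=x+\mathrm iy$. If $b$ lies to the right of $0$, then $Z'-Z$ has rank one. If $b$ lies to the left, the same holds after replacing $Z$ by $Z^*$, which does not change $\Phi$.

In either case $|\nabla_\zeta\Phi|$ is the modulus of the trace of $(Z'^{-1}-Z^{-1})_b$, a matrix of rank at most one. So (10) gives $|\nabla_\zeta\Phi|\le C/y$. Bounding the trace by the sum of its diagonal entries and using (12), we also get

$$\mathbb E_A|\nabla_\zeta\Phi|^2\le\frac{Cn_b}{y|\zeta|}\log\Big(2+\frac{|\zeta|}y\Big).$$

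By the Littlewood–Paley identity, the variance of $\Phi$ in $\Lambda_b$ equals

$$\iint_{y>0}|\nabla_\zeta\Phi|^2\,\mathcal G\,dx\,dy,\qquad\mathcal G(\zeta)=\frac1\pi\log\left|\frac{\zeta-\overline{\Lambda_b^\circ}}{\zeta-\Lambda_b^\circ}\right|.$$

Here $\int\mathcal G\,dx=2\min(y,\eta_b)$, and $\mathcal G\le Cy$ when $|\zeta|\le\lambda/2$.

Put $y_0=1/(n_b\ell(n_b)^2)$. By the first gradient bound, the region $y\ge y_0$ contributes $O(1+\log(\eta_b/y_0))=O(\log\log n)$. By the second, the expected contribution of $y<y_0$ is at most

$$Cn_b\int_0^{y_0}\log^2(2+1/y)\,dy\le C.$$

There are $O(\log n)$ blocks. The Efron–Stein inequality and (13) now give

$$\mathbb E\big|\Phi(\Lambda)-\Phi(\Lambda^\circ)\big|^2\le C\log n\,\log\log n.\tag{14}$$

*Step 4: the value at $\Lambda^\circ$.* Keep $\Lambda=\Lambda^\circ$ and pull the two sides apart by setting $x_l=l+s\operatorname{sgn}l$, for $s\ge0$. Write $\Phi_s$ for the resulting value. Estimates (9)–(12) hold uniformly in $s$.

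As $s\to\infty$, both $\tau$ and the coupling between the sides vanish. In the limit $Z$ and $Z'$ agree on the right and are adjoints of each other on the left. Hence $\Phi_\infty=0$.

To differentiate in $s$, note that $T-\tau\mathbf 1^*=(X+\mathrm i\gamma)^{-1}TX$. Expanding in principal minors and using Cauchy's determinant formula gives

$$\det Z'=\sum_{U}\ \prod_{l\notin U}(-\Lambda'_l)\prod_{l\in U}\frac{a_lx_l}{x_l+\mathrm i\gamma}\prod_{\substack{l<m\\ l,m\in U}}\frac{(x_m-x_l)^2}{(x_m-x_l)^2+\gamma^2}.$$

The same expansion holds for $\det Z$, with $\Lambda_l$ in place of $\Lambda_l'$ and without the factors $x_l/(x_l+\mathrm i\gamma)$.

After division by $\det Z$, the terms with $l\in U$ sum to $\kappa_l$, and the terms with $l,m\in U$ sum to $\kappa_{lm}$. By Jacobi's formula for complementary minors,

$$\kappa_l=1+\Lambda_lZ^{-1}_{ll},\qquad\kappa_{lm}=\kappa_l\kappa_m-\Lambda_l\Lambda_mZ^{-1}_{lm}Z^{-1}_{ml}.$$

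Define $\kappa_l'$ and $\kappa'_{lm}$ from $Z'$ in the same way. Only distances between opposite sides depend on $s$, so

$$\partial_s\Phi_s=\operatorname{Re}\Big[\sum_l\alpha_l\kappa_l'+\sum_{l<0<m}\beta(x_m-x_l)(\kappa'_{lm}-\kappa_{lm})\Big],\tag{15}$$

where

$$\alpha_l=\frac{\mathrm i\gamma\operatorname{sgn}l}{x_l(x_l+\mathrm i\gamma)},\qquad\beta(r)=\frac{4\gamma^2}{r(r^2+\gamma^2)}.$$

We now replace $\kappa_l$ by $\kappa$, and $\kappa_l'$ by $\kappa$ on the right and by $\bar\kappa$ on the left. Let $n_b\Delta_b$ be the supremum of the modulus of the sum of the replacement errors, taken over all subintervals of $b$, all $s$, and both matrices. We claim that

$$\mathbb E\Delta_b^2\le C,\qquad\mathbb E\Delta_b^2\to0\quad\text{as }n_b\to\infty,\ \varepsilon\to0.\tag{16}$$

Lemma 4.2 applies to every subinterval of $b$, with length bound $n_b$. The first condition in (5) is (10). For the second, use (9) together with

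$$\frac{|J_m|\operatorname{Im}\Lambda_m}{|J_l|}\ge\frac1{Cn_b|m|},\qquad l\in b.$$

The maximum of the errors $Y$ over all subintervals has bounded second moment.

Divide $b$ into about $\ell(n_b)^4$ nearly equal pieces. Replacing the sum over each piece by its isolated trace costs $O(n_b\ell(n_b)^{-2})$ in total, in $L^2$. By Lemma 4.1, the isolated trace of a piece, or of part of a piece, is $O(n_b\ell(n_b)^{-3})$. The traces of different pieces are independent, so Doob's inequality bounds their centred partial sums by $O(n_b/\ell(n_b))$ in $L^2$. Their normalized means tend to $M(\lambda)$ or its conjugate, by Theorem 4.3. This proves (16) for large blocks, and (10) handles blocks of bounded size.

For blocks with $n_b\le n_{b'}$, estimates (10)–(12) give

$$\mathbb E\sum_{l\in b,\,m\in b'}\big|\mathcal Z^{-1}_{lm}\mathcal Z^{-1}_{ml}\big|\le\frac{Cn_b\ell(n_b)}{\eta_{b'}}\le\frac{Cn_bn_{b'}}{\ell(n_{b'})^7}.$$

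The size and total variation of $\alpha$ on $b$ are $O((n_b+s)^{-2})$, and $|\beta^{(j)}(r)|\le Cr^{-3-j}$ for $j\le2$. Summation by parts therefore bounds the expected error in (15) by a constant times

$$\sum_b\frac{n_b\,\mathbb E\Delta_b}{(n_b+s)^2}+\sum_{b,b'}\frac{n_bn_{b'}\,\mathbb E\big[\Delta_b+\Delta_{b'}+\Delta_b\Delta_{b'}+\ell(n_b+n_{b'})^{-7}\big]}{(n_b+n_{b'}+s)^3}.$$

Terms involving a block smaller than $\sqrt s$ contribute $O(s^{-3/2})$. By (16), the whole expression is $o(1/s)$, uniformly for $s\ge\ell(n)$.

For $\ell(n)\le s\le n/\ell(n)^2$ we have

$$\sum_{\pm l>0}\alpha_l\sim\pm\frac{\mathrm i\gamma}s,\qquad\sum_{l<0<m}\beta(x_m-x_l)\sim\frac{\gamma^2}s.$$

Hence, in $L^1$ and uniformly in this range,

$$s\,\partial_s\Phi_s\longrightarrow\operatorname{Re}\big[\mathrm i\gamma(\kappa-\bar\kappa)+\gamma^2(|\kappa|^2-\kappa^2)\big]=-p+\tfrac12p^2.$$

For all $s$, the same estimates give $\mathbb E|\partial_s\Phi_s|\le C\min\{(1+s)^{-1},n/s^2\}$. The remaining values of $s$ thus contribute $O(\log\log n)$. Integrating from $0$ to $\infty$ gives

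$$\Phi(\Lambda^\circ)=\big(p-\tfrac12p^2+o_P(1)\big)\log n.\tag{17}$$

*Step 5: removing the Cauchy variables.* By (14) and (17), statement (8) holds with $\Lambda A^{-1}$ in place of $\lambda A^{-1}$. Both diagonal matrices have independent blocks.

Since $\mathbb P(|\Lambda_b-\lambda|>n_b^{-0.6})\le\eta_bn_b^{0.6}$, their laws on block $b$ differ by $O(n_b^{-0.1})$ in total variation. All blocks larger than $n_0$ together contribute $O(n_0^{-0.1})$. On the finitely many smaller blocks, the law of $\lambda A^{-1}$ is absolutely continuous with respect to that of $\Lambda A^{-1}$. This is uniform in $\xi$, because the first law is tight in the positive orthant, and on compact subsets its density is bounded above while the second density is bounded below.

An event whose probability tends to zero for $\Lambda A^{-1}$ therefore has limiting probability $O(n_0^{-0.1})$ for $\lambda A^{-1}$. Letting $n_0\to\infty$ proves (8). □

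## 6. Cycle reservoir with random input coupling

For random signs the Fourier coefficients are discrete and dependent. On most bands they nevertheless contain an independent Gaussian component, to a precision much finer than the eigenvalue spacing. The following lemma is proved in Appendix A.

**Lemma 6.1.** *Let $w$ be a random input coupling. Fix $0<\delta<1/2$, and divide the frequencies into consecutive bands of length $n=\lfloor N^{1-\delta}\rfloor$ and a shorter remainder. There are deterministic $\sigma_N\to1$ and $\varepsilon_N\to0$ such that the following holds uniformly for all but $o(N/n)$ bands $B$. One can couple $w$ with independent standard complex Gaussians $(g_k)_{k\in B}$ and a vector $\xi$ independent of $g$, with $|\xi_k|\le\varepsilon_N$, so that with probability $1-o(1)$,*

$$\max_{k\in B}|\hat w_k-\sigma_N(g_k+\xi_k)|\le N^{-2}.$$

**Theorem 6.2.** *Fix $c>0$, let $\nu=e^{-c/N}$, and let $w$ be a random input coupling. As $N\to\infty$, the empirical distribution of the $\lambda_i$ converges in probability to $\rho_c$, and $2c\lambda\rho_c(\lambda)\le1$ for all $\lambda$. If $i$ is uniform on $\{1,\dots,N\}$ and $K$ has law $S_i$, then*

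$$-\frac{\log S_i(K)}{\log N}-\Big[1-\big(1-2c\lambda_i\rho_c(\lambda_i)\big)^2\Big]\longrightarrow0\quad\text{in probability}.\tag{18}$$

*In particular, with probability tending to one, all but $o(N)$ motifs have entropy*

$$H(S_i)=(d(\lambda_i)+o(1))\log N,$$

*and the least number of frequencies that carry any fixed fraction in $(0,1)$ of their power is $N^{d(\lambda_i)+o(1)}$.*

**Proof:** Fix $\delta$ and a band $B$ from Lemma 6.1. Let $G_B$ be the matrix of Section 4 built from $|g_k+\xi_k|^2$. Put

$$\widetilde G=\sigma_N^2G_B\oplus G^N_{B^c},\qquad V=G^N-\widetilde G.$$

We first show that $\|V\|_1\le C\log^2N$ with probability $1-o(1)$. Sub-Gaussian tail bounds give $\max_ka_k\le C\log N$ with that probability.

Split $B$ into $O(\log N)$ arcs, each of diameter at most half its distance to $B^c$ on the unit circle. Expand $T^N$ geometrically on each arc, as in Lemma 4.2. If the arc lies $r$ frequencies from $B^c$, it has $O(r)$ points. The $j$-th rank-one term then has norm at most

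$$C2^{-j}\sqrt r\,\Big(\sum_{q\ge r}q^{-2}\Big)^{1/2}\le C2^{-j}.$$

Thus $\|T^N_{B,B^c}\|_1\le C\log N$.

Inside $B$, put $z=(2c-2\pi\mathrm i(k-l))/N$. Then $T^N_{kl}=(1-\nu^2)/(1-e^{-z})$ and $T_{kl}=2c/(Nz)$. The function $(1-e^{-z})^{-1}-z^{-1}$ is analytic near zero, and the matrix with entries $z^j$ has trace norm at most $n(Cn/N)^j$. Hence $\|T^N_B-T_B\|_1=O(n/N)$. Together with Lemma 6.1, these estimates give the bound on $V$.

Let $\eta=(\log N)^3/n$. Sample $i$ uniformly and $K$ from $\mu_i$, and let $E$ be $\lambda_i$ plus an independent Cauchy variable of scale $\eta$. Given the matrix, $K$ is uniform, and the density of $E$ given $K=k$ is

$$f(k,x)=\frac1\pi\operatorname{Im}(G^N-x-\mathrm i\eta)^{-1}_{kk}.$$

Define $\tilde f$ from $\widetilde G$ in the same way. For any Hermitian matrix $\mathcal H$ and unit vector $e$, we have $\int\|(\mathcal H-x-\mathrm i\eta)^{-1}e\|^2dx=\pi/\eta$. The resolvent identity and the spectral decomposition of $V$ therefore give

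$$\frac1n\sum_{k\in B}\int|f(k,x)-\tilde f(k,x)|\,dx\le\frac{\|V\|_1}{n\eta}=o_P(1).\tag{19}$$

Averaging over bands and applying Theorem 4.3 conditionally on $\xi$ proves the convergence to $\rho_c$. In particular, only $o_P(N)$ eigenvalues vanish. By Lemma 3.1, the numbers $\log\lambda_i$ are at least $2c/N$ apart, so $2c\lambda\rho_c(\lambda)\le1$.

Next we show that

$$\log\frac{f(K,E)}N-O_P(1)\le\log\mu_i(K)\le\log\big(\eta f(K,E)\big)+O_P(1).\tag{20}$$

The upper bound follows by keeping only the $i$-th term in the spectral expansion of $f$. For the lower bound, condition on $i$ and $E$. The conditional expectation of $f(K,E)/\mu_i(K)$ is at most $\sum_kf(k,E)$. By the eigenvalue spacing, this is $O(N)$ when $E$ lies in a compact subset of $(0,\infty)$.

By Lemma 4.1, (20) also holds for $\sigma_N^2G_B$, with $n$ in place of $N$. Theorem 5.1 and the continuity of $d$ then give, for that matrix,

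$$\log\tilde f(K,E)=\big(1-d(E)+o_P(1)\big)\log n.$$

By (19), the two laws of $(K,E)$ on $B\times\mathbb R$ are close in total variation, and $f/\tilde f\to1$ in probability. The same relation therefore holds for $f$. Substituting it into (20) and averaging over bands gives

$$\Big|\frac{-\log\mu_i(K)}{\log N}-d(\lambda_i)\Big|\le2\delta+o_P(1).$$

Since $\delta$ is arbitrary, (18) holds with $\mu_i$ in place of $S_i$.

By Lemma 3.1, a sample from $S_i$ is $K+U$, where $U$ is independent with law $\varphi$. We have $S_i(K+U)\ge\mu_i(K)\varphi(U)$, and $\log\varphi(U)=O_P(1)$. Conversely, $S_i(K+U)/\mu_i(K)$ has expectation at most one. The two logarithms thus differ by $O_P(1)$, which proves (18).

For any distribution $S$ on $N$ points, $\mathbb P(S(K)\le e^{-t}/N)\le e^{-t}$. So the convergence in (18) also holds in $L^1$. The last two assertions follow by Markov's inequality. □

The shapes of the motifs can thus be read from their weights. Suppose the ordered squared weights near $\lambda$ decay, on average, by a factor $e^{-2c'/N}$ per motif. Then $c'\ge c$, and the motifs there have dimension $1-(1-c/c')^2$.

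**Corollary 6.3.** *The mean spectral entropy of the motifs, divided by $\log N$, converges in probability to*

$$D(c)=\int_0^\infty\Big[1-\big(1-2c\lambda\rho_c(\lambda)\big)^2\Big]\rho_c(\lambda)\,d\lambda.$$

*We have $0<D(c)<1$ for every $c>0$. Moreover,*

$$D(c)=c+o(c)\quad(c\to0),\qquad1-D(c)=O\Big(\frac{\log c}c\Big)\quad(c\to\infty).$$

**Proof:** The convergence follows from Theorem 6.2. The function $p$ is continuous, and $\int p\,d\lambda/\lambda=2c$ is positive and finite. So $0<p<1$ on some interval, which gives $0<D<1$.

Let $r(x)=e^x\rho_c(e^x)$ be the limiting density of $\log\lambda_i$. Then

$$D=4c\int r^2-4c^2\int r^3.$$

Apply (4) with $\xi=0$, so that $f_k(x)=f(x)=e^{x-e^x}$. This gives $r\le1/e$. The vector $y$ in the definition of $a_k^*$ satisfies $\mathbb E\|y\|^2\le t_+-1\le2c$. By Boole's identity, the set of $\lambda$ with $|y^*(G_{I\setminus k}-\lambda)^{-1}y|>\sqrt c$ has measure $2\|y\|^2/\sqrt c$.

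Thus $a_k^*/\lambda\to1$ in measure as $c\to0$, uniformly in $I$ and $k$. By (4), $r\to f$ in $L^1$, and by boundedness also in $L^2$. Since $\int f^2=1/4$, we get $D=c+o(c)$.

For large $c$, (3) shows that $\rho_c$ has mass at least $1-2/c$ on $[t_-/c,\,t_+\log c]$. This interval has logarithmic length $2c+\log(c\log c)$. Since $d\ge p$, Cauchy–Schwarz gives

$$D\ge2c\int r^2\ge\frac{2c\,(1-2/c)^2}{2c+\log(c\log c)}.\qquad\square$$

## 7. Cycle reservoir with arbitrary input coupling

Input signs are often taken from a deterministic sequence, such as the digits of $\pi$. Theorem 6.2 does not apply to an individual sequence, but a lower bound does. Measure the periodicity of $w\ne0$ by

$$\chi(w)=\sum_{t=0}^{N-1}\frac{\langle w,P^tw\rangle^2}{\|w\|^4}=\frac{N\sum_ka_k^2}{(\sum_ka_k)^2}.$$

For random signs $\mathbb E\chi\le2$. A pattern of period $q$ has $\chi\ge N/q$.

**Theorem 7.1.** *For every $w\ne0$,*

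$$\frac{\sum_i\lambda_iH(S_i)}{\sum_i\lambda_i}\ge\frac{(1-e^{-2c})^2}{32\,\chi(w)^2}\log N-C,$$

*where $C$ depends only on $c$.*

**Proof:** Normalize so that $\sum a_k=N$. By Lemma 3.1, $H(S_i)\ge H(\mu_i)$. For $|z|<1$ put

$$b_z(\zeta)=\frac{\zeta-z}{1-\bar z\zeta},\qquad\Pi_k=\frac{1-|z|^2}{|\omega^k-z|^2},$$

$$u_i=\sum_k\mu_i(k)\Pi_k,\qquad h_i=\frac1{u_i}\Big|\sum_k\mu_i(k)\Pi_kb_z(\omega^k)\Big|\le1.$$

Since $(1-|z|^2)\partial_{\bar z}\Pi_k=\Pi_kb_z(\omega^k)$, the function $\sum_k\mu_i(k)\Pi_k\log(\Pi_k/u_i)$ has Laplacian $4u_i(1-h_i^2)/(1-|z|^2)^2$. It vanishes at zero, and its mean $\langle\cdot\rangle_r$ over $|z|=r$ tends to $H(\mu_i)$ as $r\to1$. Green's formula gives

$$H(\mu_i)=\int_0^1\langle u_i(1-h_i^2)\rangle_r\frac{4r\log(1/r)}{(1-r^2)^2}\,dr\ge\int_0^{1-C/N}\frac{\langle u_i(1-h_i)\rangle_r}{1-r}\,dr-C.\tag{21}$$

Fix $z$ in this range, so that $\epsilon=1/(N(1-|z|))$ is small. Put $A_j=N^{-1}\sum_ka_k^j\Pi_k$, $b=b_z(W)$ and $G=G^N$. A direct calculation gives

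$$G-bGb^*=vv^*,\qquad v=\sqrt{(1-|z|^2)(1-\nu^2)}\,(1-\bar zW)^{-1}w.$$

Here $|v_k|^2=a_k(1-|b_k|^2)$, and

$$1-|b_k|^2=\frac{2c}N\Pi_k(1+O(\epsilon)),\qquad b_k=b_z(\omega^k)+O(\epsilon).$$

Put $v'=b^{-1}v$. Let $\alpha_i$ and $\beta_i$ be the probability distributions proportional to $|\psi_i^*v|^2$ and $|\psi_i^*v'|^2$. Taking diagonal entries of $G(b^*)^{-1}-bG=vv'^*$ in the eigenbasis gives

$$\frac1N\sum_i\lambda_iu_i(1-h_i)\ge A_1\Big(1-\sum_i\sqrt{\alpha_i\beta_i}-C\epsilon\Big)\ge A_1\big(\tfrac12\Delta^2-C\epsilon\big),\tag{22}$$

where $\Delta$ is the total variation distance between $\alpha$ and $\beta$.

To bound $\Delta$, let $x=v^*Gv/\|v\|^2$ and $F=v^*(G+x)^{-1}v$. Jensen's inequality gives $F\ge\|v\|^2/(2x)$. Since $\|b\|\le1$,

$$v'^*(G+x)^{-1}v'\ge v^*(G-vv^*+x)^{-1}v=\frac F{1-F}\ge F+F^2.$$

Test $\beta-\alpha$ against $x/(x+\lambda_i)\in[0,1]$, and use $\|T^N\|\le t_+$. This gives

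$$\Delta\ge\frac{\|v\|^4}{4v^*Gv}-C\epsilon\ge\frac{(1-e^{-2c})A_1^2}{4A_2}-C\epsilon.$$

The circle means of $A_1$ and $A_2$ are $1$ and $\chi$. The function $A_1^5/A_2^2$ is convex, so the circle mean of (22) is at least $(1-e^{-2c})^2/(32\chi^2)-C\epsilon$. Insert this into (21). The error $\epsilon$ integrates to $O(1)$. □

## 8. Discussion and conclusion

The results give the following account of the transition observed in [15].

1. **The transition has width of order $1/N$.** As $c\approx N(1-\nu)$ ranges from $0$ to $\infty$, the mean dimension of the motif spectra goes from $0$ to $1$. The reported peaks of richness, at $\nu=0.99$ for $N=100$ [15] and $\nu\approx0.981$ for $N=97$ [6], correspond to $c\approx1.0$ and $c\approx1.8$.

2. **The Fourier picture at $\nu=1$ is fragile.** For any fixed $c>0$, however small, a typical motif already mixes a number of frequencies that grows as a power of $N$.

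3. **Motif weights determine motif dimension.** The relation is (1), and it is the same for binary, uniform and Gaussian input weights.

4. **Aperiodicity has a quantitative role.** A bound on $\chi(w)$, which can be checked for any given sign pattern, forces a weighted spectral entropy of order $\log N$.

We measured motifs by the number of frequencies they occupy. This differs from the area statistic of [15], and we do not locate the peak of that statistic. The density $\rho_c$ is defined by a convergent approximation, and we have no closed form for it. Whether (1) holds for a specific sequence, such as the digits of $\pi$, remains open.

## Appendix A. The Gaussian component of a random input coupling

We prove Lemma 6.1. Put $h=\lfloor N^{\delta/2}\rfloor$, and let $\theta$ be the first angular frequency of $B$. Keep the bands for which

$$|e^{\mathrm ij\theta}-1|\ge h^{-1/5}\quad\text{for all }1\le j\le h^{1/10}.\tag{23}$$

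The excluded angles form $O(h^{1/5})$ intervals of total length $O(h^{-1/10})$, and the bands have angular width $O(h^{-2})$. So only $o(N/n)$ bands are lost. A retained band contains no $k,l$ with $k+l\equiv0\pmod N$. For Gaussian weights its Fourier coefficients are therefore independent standard complex Gaussians, and the lemma holds. Assume from now on that the weights are bounded.

**Reduction to a fixed dimension.** Divide time into segments of length $h$ and a shorter remainder. To a segment starting at $t_0$ attach the vector

$$\mathcal J=h^{-1/2}\sum_{t=0}^{h-1}w_{t_0+t}\,e^{\mathrm it\theta}\big(1,t/h,\dots,(t/h)^r\big)\in\mathbb C^{r+1}.$$

For a frequency $\theta+\vartheta$ in $B$ we have $h|\vartheta|=O(1/h)$. Expand $e^{\mathrm it\vartheta}$ to a sufficiently large fixed order $r=r(\delta)$. The segment's contribution to each $\hat w_k$ is then $\sqrt{h/N}$ times a linear form in $\mathcal J$ with bounded coefficients, up to an error $N^{-4}\max_t|w_t|$.

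Fix $L$ with $h^{-L}\le N^{-4}$. Add to each $\mathcal J$ an independent standard Gaussian vector times $h^{-L}$, and let $q$ be the density of the result. Let $\phi$ be the centred Gaussian density with the covariance of $\mathcal J$.

**A local limit theorem.** The characteristic function of $\mathcal J$ at $u$ is $\prod_t\mathbb Ee^{\mathrm iw_0x_t}$, where

$$x_t=h^{-1/2}\operatorname{Re}\big(U(t/h)e^{\mathrm it\theta}\big)$$

and $U$ is a polynomial of degree at most $r$ with coefficient norm $|u|$. Summation by parts and (23) with $j=2$ show that

$$\sum_{t<h'}x_t^2\asymp|u|^2\qquad\text{for }h/2\le h'\le h.\tag{24}$$

In particular, the covariance of $\mathcal J$ is bounded above and below. We claim that for large $N$,

$$\sum_{t<h}\sin^2x_t\ge h^{1/6}\qquad\text{whenever }h^{1/11}\le|u|\le h^{L+2}.\tag{25}$$

Choose $c_0>0$ so that $|u|\le c_0\sqrt h$ implies $|x_t|\le1$. In that range (25) follows from (24).

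For larger $u$, Dirichlet's theorem and (23) give $j\le h^{1/10}$ such that $\varrho=|e^{\mathrm ij\theta}-1|$ lies between $h^{-1/5}$ and $Ch^{-1/10}$. The difference $x_{t+j}-x_t$ has the same form as $x_t$, with coefficient norm $\varrho|u|(1+o(1))$, because $j/h=o(\varrho)$. After boundedly many differences, the norm lies between $c_0h^{3/10}/2$ and $c_0\sqrt h$.

By (24), the squared sines of the resulting sequence have sum at least $h^{3/5}/C$ over $t<h/2$. Since $|\sin(x\pm y)|\le|\sin x|+|\sin y|$, that sum is at most $C\sum_{t<h}\sin^2x_t$. This proves (25).

For independent copies $w_0,w_0'$,

$$|\mathbb Ee^{\mathrm iw_0x}|\le\exp\big(-\mathbb E\sin^2(x(w_0-w_0')/2)\big).$$

So (25) bounds the characteristic function by $\exp(-h^{1/6}/C)$ for $h^{1/10}\le|u|\le h^{L+1}$. The added Gaussian controls larger $u$.

For $|u|\le h^{1/10}$, use the cumulant expansion. Odd cumulants vanish, and $\sum_tx_t^{2j}$ is a form in $u$ with coefficients $O(h^{1-j})$. Expanding to a sufficiently large fixed order gives $\hat q=\hat\phi\,(1+\mathcal P+O(N^{-4}))$, where $\mathcal P$ is a polynomial of bounded degree with coefficients $O(1/h)$. Fourier inversion yields

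$$q(y)=\phi(y)\Big(1+O\big(h^{-1}(1+|y|)^C\big)\Big)+O(N^{-4}).$$

Put $\upsilon=h^{-1/2}$. On the set $\Omega=\{\phi\ge N^{-3}\}$ we have $q\ge(1-\upsilon)\phi$, and the complement has Gaussian mass $O(N^{-3/2})$. Hence $q$ is within $O(N^{-3/2})$ in total variation of $(1-\upsilon)\phi+\upsilon q'$. Here $q'$ is the symmetric probability density proportional to $q-(1-\upsilon)\phi\mathbf 1_\Omega$.

**The coupling.** Up to an event of probability $o(1)$, we may generate all the smoothed vectors as follows. Independently mark each segment *good* with probability $1-\upsilon$, and *bad* otherwise. On a good segment, use the vector $\mathcal J$ computed from fresh standard Gaussian weights. On a bad segment, sample from $q'$.

With probability $1-o(1)$, all the smoothed vectors have norm at most $\log N$. By Chernoff's bound we may also assume that every time window of length about $N/n\asymp h^2$ contains a fraction at most $C\upsilon$ of bad or remaining times. By symmetry and Hoeffding's inequality, the bad segments contribute $O(\sqrt\upsilon\log^2N)$ to all $\hat w_k$, $k\in B$, with probability $1-o(1)$. The remainder contributes $O(h/\sqrt N)$.

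Given the marks, the good segments contribute, up to the Taylor error, the Fourier transform of Gaussian weights restricted to the good times. To estimate its covariance, put $F(t)=N^{-1/2}\sum_{k\in B}u_k\omega^{kt}$. The large sieve inequality [13] states that, for times $t_j$ separated by at least $N/n$ modulo $N$,

$$\sum_j|F(t_j)|^2\le\frac{2n}N|u|^2.$$

Apply it to the maxima of $|F|$ on the time windows, divided into three separated classes. This gives

$$\sum_{t\text{ not good}}|F(t)|^2\le C\upsilon|u|^2.$$

The covariance of the good part therefore lies between $1-C\upsilon$ and $1$ times that of a standard complex Gaussian vector. With $\sigma_N^2=1-C\upsilon$, we can write the good part as $\sigma_Ng$ plus a conditionally Gaussian vector of covariance $O(\upsilon)$. Here $g$ is standard and independent of that vector, the marks, the bad segments and the remainder.

Let $\sigma_N\xi$ be the sum of this residual vector and the contributions of the bad segments and the remainder. Then $\xi$ is independent of $g$, and $\max_k|\xi_k|\le\varepsilon_N$ with probability $1-o(1)$, for some $\varepsilon_N\to0$. Set $\xi=0$ when this bound fails. The Taylor and smoothing errors total at most $N^{-2}$ with probability $1-o(1)$. □
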